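# A Sharp $d^{-1/4}$ Threshold for Local Training in Federated Learning with Symbolic Model Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

FedSMU saves communication by letting each client upload only the sign of a model update, accumulated over $K$ local steps and smoothed by momentum. Signs of gradients are well understood, but a model update is in general not the gradient of any function. In this paper, we ask how much local training may precede the sign. For $L$-smooth non-convex losses on $\mathbb R^d$ and local learning rate $\eta$, the answer depends on $\theta=\eta L\sqrt{K^2-1}$. The sign can point uphill once $\theta$ is of order $d^{-1/2}$, which ends the usual descent argument. We show that convergence nevertheless persists up to order $d^{-1/4}$, and no further. For identical clients with exact, bounded gradients and a Lipschitz Hessian, the threshold is asymptotically $2\sqrt3\,d^{-1/4}$. Below it, FedSMU converges at rate $\mathcal O(1/\sqrt T)$ with a fixed local learning rate. Above it, a single loss defeats every choice of momentum and global learning rate. We also determine the threshold for other linear local solvers, and show that $\mathcal O(\log d)$ proximal steps remove it.

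## 1 Introduction

Federated learning (FL) has two standard ways to reduce communication: performing several local steps per round (McMahan et al., 2017), and sending one sign per coordinate (Bernstein et al., 2018). FedSMU [FedSMU] combines them with the momentum and weight decay of Lion (Chen et al., 2023). Such a combination faces three possible obstacles.

- **Gradient noise.** The sign of an unbiased estimate can be biased (Karimireddy et al., 2019).
- **Data heterogeneity.** A vote among clients follows their median rather than their mean (Chen et al., 2020).
- **Local training itself.** The vector being symbolized is no longer a gradient.

The first two obstacles have been studied extensively. To isolate the third, suppose that all clients hold the same loss and compute exact gradients. Local steps without the sign are then gradient descent, and the sign without local steps is Lion. Both converge. In this paper, we determine when their combination converges. Our contributions are as follows.

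- We construct a potential whose gradient matches the model update up to a relative error of order $\theta^2$, whereas the gradient of the loss matches it only to order $\theta$. This yields a convergence bound for $\theta\lesssim d^{-1/4}$, covering both momentum parameters and partial participation.
- We construct a coercive loss on which FedSMU diverges for $\theta\gtrsim d^{-1/4}$. Under a Lipschitz Hessian, the two results meet at the constant $2\sqrt3$.
- We extend the threshold to other local solvers and to the matrix sign, and give a local solver whose step size need not shrink with $d$.

## 2 Related Works

**Sign-Based FL.** Sign momentum and Lion are analyzed by Sun et al. (2023) and Jiang & Zhang (2025). Our treatment of momentum follows the error decomposition of Cutkosky & Mehta (2020), and our condition on weight decay follows Jiang & Zhang. For local steps, Tang et al. (2023) inject noise before the sign and obtain a drift term that vanishes only as $\eta\to0$. Bounds for the deterministic sign with fixed $\eta$ are stated in [FedSMU] and by Yu et al. (2024); see Remark 4.9. Tao et al. (2026) prove lower bounds for signSGD with momentum by using a rotating gradient to lock the sign to the all-ones vector. Our counterexample locks the sign in a similar way. Its drift, however, comes from local training and survives arbitrarily small global steps.

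**Surrogate Losses for Local Updates.** For quadratics, a model update is exactly the gradient of a surrogate loss (Charles & Konečný, 2021). Charles & Rush (2022) extend this to some generalized linear models. They also show that it fails in general, and that FedAvg can cycle with two different clients. Corrections by a squared gradient norm are familiar from Taylor expansions of local training (Nichol et al., 2018) and from backward error analysis (Barrett & Dherin, 2021). In this work, we bound the part of the update that such corrections leave over, and show that it decides whether the sign converges.

## 3 Proposed Approach

### 3.1 Notations and Preliminaries

The objective is $f=\frac1m\sum_{i=1}^mF_i$ on $\mathbb R^d$. We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector.

Table 1: Notations.

| Symbol | Meaning |
|---|---|
| $T,\ K$ | numbers of rounds and of local steps |
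| $\eta,\ \gamma_1,\ \gamma_2$ | local rate, global rate, weight decay ($\gamma_2\ge0$) |
| $\beta_1,\beta_2\in[0,1)$ | momentum parameters, with $\beta=\min(\beta_1,\beta_2)$ |
| $m,\ n$ | numbers of all clients and of active clients |
| $\theta=\eta L\sqrt{K^2-1}$ | local training length |
| $\tau=1+\frac{\beta_1m}{(1-\beta_2)n}$ | time scale of the client momentum |

In round $t\ge0$, each active client $i\in\mathcal N_t$ runs $K$ SGD steps from $x_t$ and reaches $y^i_{t,K}$. We rescale its update as $\hat h_t^i=(x_t-y^i_{t,K})/(\eta K)$. FedSMU then reads
$$
\begin{aligned}
u_t^i&=\operatorname{sign}\big(\beta_1m_{t-1}^i+(1-\beta_1)\hat h_t^i\big),\qquad m_t^i=\beta_2m_{t-1}^i+(1-\beta_2)\hat h_t^i,\\
x_{t+1}&=x_t-\gamma_1\Big(\frac1n\sum_{i\in\mathcal N_t}u_t^i+\gamma_2x_t\Big).
\end{aligned}\tag{1}
$$
Momenta start at zero and do not change at inactive clients.

The noise-free local trajectory from $x$ and its mean gradient are
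$$
y_0=x,\qquad g_k=\nabla f(y_k),\qquad y_{k+1}=y_k-\eta g_k,\qquad h(x)=\frac1K\sum_{k=0}^{K-1}g_k. \tag{2}
$$
We call the case of identical losses $F_i=f$ and exact gradients the *clean setting*. There $\hat h_t^i=h(x_t)$.

### 3.2 Symbolized Updates Can Point Uphill

The usual argument combines $\|h-\nabla f\|=\mathcal O(\theta)\|\nabla f\|$ with
$$\langle\nabla f,\operatorname{sign}h\rangle\ge\|\nabla f\|_1-2\sqrt d\,\|h-\nabla f\|.$$
It gives descent for $\theta\lesssim d^{-1/2}$. The following example shows that descent really does fail beyond this range.

Let $16/\sqrt{d-1}\le\theta\le1/4$. Put
$$e=\frac{(0,1,\dots,1)}{\sqrt{d-1}},\qquad b=\frac2{\sqrt{d-1}},\qquad f(x)=\langle e_1-be,x\rangle+\frac L4\langle e_1-e,x\rangle^2 .$$
Then
$$h(0)=e_1-be-\frac{\varphi(1+b)}2(e_1-e),\qquad \varphi=1-\frac1K\sum_{k<K}(1-\eta L)^k\in[\theta/4,\theta].$$
Since $2b\le\varphi\le1/4$, we have $\operatorname{sign}h(0)=\mathbf 1$. But $\langle\nabla f(0),\mathbf 1\rangle=-1$, so the server moves uphill.

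### 3.3 Proposed Potential

We therefore measure progress by
$$
\Psi(x)=\frac1K\sum_{k=0}^{K-1}\Big[f(y_k)+\frac\eta2\sum_{l<k}\|g_l\|^2\Big]. \tag{3}
$$
Each bracket is the loss at a local iterate plus a charge for the path that led to it. Let a dot denote differentiation as $x$ moves with velocity $v$. Since $\dot y_k=v-\eta\sum_{l<k}\dot g_l$, we obtain the exact identity
$$
\dot\Psi=\langle h,v\rangle+\frac\eta K\sum_{l<k<K}\langle\dot g_l,\;g_l-g_k\rangle. \tag{4}
$$

The remainder is of second order. Its leading term is $\frac{\theta^2}{6L^2}\langle v,H^2h\rangle$, where $H=\nabla^2f(x)$. As $0\preceq H^2\preceq L^2I$, rescaling $\Psi$ reduces this error to $\frac{\theta^2}{12}\|h\|\|v\|$. A sign step has length $\sqrt d$ and gains $\|h\|_1\ge\|h\|$. This suggests the threshold $\theta^2\sqrt d=12$, which we now establish.

## 4 Theoretical Results on Convergence

**Assumption 4.1** (Lipschitz Gradient). *The function $f$ is $L$-smooth, and $\Delta=f(x_0)-\inf f<\infty$.*

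**Assumption 4.2** (Noise, Heterogeneity and Sampling). *Stochastic gradients use fresh samples, are unbiased, and have variance at most $\sigma^2$. We have $\|\nabla F_i-\nabla f\|\le\zeta$ everywhere. The sets $\mathcal N_t$ are uniform $n$-subsets, independent of each other and of the samples.*

**Assumption 4.3** (Lipschitz Hessian). *The Hessian of $f$ is $\rho$-Lipschitz and $\|\nabla f\|\le G$, where $\rho G\le ML^2$.*

Assumption 4.3 is needed only for the sharp constant. Define
$$
\kappa=\min\Big\{\frac{\theta^2}6(1+4\theta),\ \ \frac{\theta^2}{12}\big(1+(8+4M)\theta\big)\Big\},
$$
where the second entry is omitted if Assumption 4.3 is not made.

**Lemma 4.4.** *Let Assumption 4.1 hold and $\theta\le1/4$. Then $h$ is $1.3L$-Lipschitz and $\|\nabla f\|\le1.5\|h\|$. Moreover, some positive multiple $V$ of $\Psi$ satisfies $V(x_0)-\inf V\le\Delta$ and, for all $x,v$,*
$$
V(x+v)\le V(x)+\langle h(x),v\rangle+\kappa\|h(x)\|\|v\|+1.3L\|v\|^2. \tag{5}
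$$

*Proof.* See Appendix A. □

**Theorem 4.5** (Convergence). *Let Assumptions 4.1 and 4.2 hold. Suppose that $\theta\le1/4$, that $\varepsilon:=1-\kappa\sqrt d>0$, and that $\gamma_2(\|x_0\|_\infty+\gamma_1T)\le\varepsilon/4$. Then*
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|\le\frac{3}{2T}\sum_{t<T}\mathbb E\|h(x_t)\|_1\le\frac3\varepsilon\Big[\frac{\Delta}{\gamma_1T}+4Ld\tau\gamma_1+3\sqrt d\,\mathcal E\Big], \tag{6}
$$
*where $\mathcal E=\zeta+\frac{\sigma}{\sqrt K}\big(\theta+\sqrt{1-\beta+\tau/T}\big)$.*

*Proof.* See Appendix B. □

**Theorem 4.6** (Divergence). *For every $c>2\sqrt3$ there are $M$ and $d_0$ with the following property. Let $d\ge d_0$, and let $L,\eta,K$ satisfy $\theta\ge c\,d^{-1/4}$. Then there are a coercive $C^\infty$ function $f$ satisfying Assumptions 4.1 and 4.3, and an open set $U\ni0$ with $\inf_U\|\nabla f\|>0$, such that in the clean setting:*

1. *FedSMU started in $U$ never leaves $U$. This holds for all $\beta_1,\beta_2\in[0,1)$, all participation patterns, and all constant or time-varying $\gamma_1>0$ with $\gamma_1\gamma_2\le1$.*
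2. *If also $\gamma_2=0$ and the global rates have infinite sum, then $f(x_t)\to+\infty$.*

*Proof.* See Appendix C. □

**Corollary 4.7** (Sharp Threshold). *Consider the clean setting with uniform sampling and $\gamma_2=0$.*

1. *Let $c<2\sqrt3$. For every $M$ and all large $d$, if $\theta\le c\,d^{-1/4}$, then FedSMU with a suitable $\gamma_1$ attains $\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|=\mathcal O(1/\sqrt T)$ on every $f$ satisfying Assumptions 4.1 and 4.3.*
2. *Let $c>2\sqrt3$. For some $M$ and all large $d$, if $\theta\ge c\,d^{-1/4}$, then on some such $f$ the gradient norms from $x_0=0$ stay bounded away from zero, uniformly over $\gamma_1,\beta_1,\beta_2$.*

*Proof.* In part 1, $\kappa\sqrt d\le c^2/12+o(1)$, so $\varepsilon$ is bounded away from zero. With $\gamma_1=\sqrt{\Delta/(4Ld\tau T)}$, the right side of (6) is $\frac{12}\varepsilon\sqrt{L\Delta d\tau/T}$. Part 2 is Theorem 4.6. □

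*Remark* 4.8. Under smoothness alone, part 1 holds for $c<\sqrt6$. The threshold is then determined within a factor $\sqrt2$. Theorem 4.5 is non-asymptotic: for $d=797248$, the size of the small CNN in [FedSMU], it covers all $\theta\le0.07$, whereas $d^{-1/2}\approx0.001$. For $K=1$ and $\zeta=0$, taking $1-\beta_1=1-\beta_2=T^{-1/2}$ and $\gamma_1\propto T^{-3/4}$ recovers the known stochastic rate $\mathcal O(T^{-1/4})$.

*Remark* 4.9. Theorem 4.4 of [FedSMU] allows $\eta=1/(4LK)$, and its bound tends to zero for fixed $\beta_2$. For $K\ge2$ this choice gives $\theta\ge\sqrt3/8$, so Theorem 4.6 contradicts that statement in high dimension. The same applies to Theorem 3 of Yu et al. (2024, March 2025 version) with a fixed local rate, since their algorithm coincides with (1) for one worker. Both statements need a restriction on the local rate that depends on $d$.

*Remark* 4.10. In Theorem 4.6 all clients produce the same update, so the Magnitude Uniformity index of [FedSMU] is maximal even before symbolization. No condition on agreement between clients can exclude this failure.

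## 5 Extensions

Throughout this section we work in the setting of Corollary 4.7.

### 5.1 Other Local Solvers

Fix $K$ and real coefficients $A_{kl}$ and $b_k$ with $\sum_{k<K}b_k=1$. Replace (2) by
$$y_k=x-\eta\sum_{l<k}A_{kl}\,g_l,\qquad h=\sum_{k<K}b_kg_k,$$
and define
$$\lambda_k=\sum_{l<k}A_{kl},\qquad D=\sum_{l<k<K}b_kA_{kl}(\lambda_k-\lambda_l).$$

**Proposition 5.1.** *If $D\ne0$, then Corollary 4.7 holds with $\theta=\eta L\sqrt{6|D|}$.*

*Proof.* See Appendix D. □

Gradient descent has $D=(K^2-1)/6$. For $K\ge2$, every positive step-size schedule and every heavy-ball solver has $D>0$, because the coefficients are positive and $\lambda_k$ increases. None of them escapes the exponent $1/4$.

### 5.2 Removing the Threshold

The obstruction disappears if local steps are anchored at the global model, as in FedProx (Li et al., 2020), and their number grows slowly with $d$. The potential is then the Moreau envelope, as in Davis & Drusvyatskiy (2019).

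**Proposition 5.2.** *Let Assumption 4.1 hold. Let clients run $y_{k+1}=x-\frac1{5L}\nabla f(y_k)$ from $y_0=x$, and put $h=5L(x-y_K)$. If $K\ge\log_5(1+2\sqrt d)$, then (6) holds with $\varepsilon=1/2$ and $\mathcal E=0$.*

*Proof.* See Appendix D. □

Seven steps suffice for $d=10^9$.

### 5.3 Matrix Signs

Suppose the model is an $r\times r'$ matrix with $r\le r'$, and the sign is replaced by the polar factor, as in Muon. Then Corollary 4.7 holds with $r$ in place of $d$. For part 1, read Appendix B with the nuclear, Frobenius and spectral norms in place of $\ell_1,\ell_2,\ell_\infty$. For part 2, apply the loss of Theorem 4.6 to the diagonal of the matrix.

### 5.4 Limitation

The divergence result is asymptotic in $d$ and concerns a non-convex worst case. We ran no experiments and make no claim about how often the mechanism arises in neural networks. Without Assumption 4.3, the constant is located only between $\sqrt6$ and $2\sqrt3$. Theorem 4.5 requires small weight decay and controls $\nabla f$ in the Euclidean norm. Its term $\mathcal E$ leaves a floor under noise or heterogeneity, which we do not claim is optimal.

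## 6 Conclusion

We have determined how much local training can precede the sign in FedSMU. Descent of the loss can fail at $\theta\asymp d^{-1/2}$, but a potential built from the local trajectory certifies convergence up to $2\sqrt3\,d^{-1/4}$. Beyond that value, local training alone can make the algorithm diverge.

## References

- [FedSMU] FedSMU: Communication-efficient and generalization-enhanced federated learning through symbolic model updates. Numbering refers to the anonymous manuscript.
- Barrett and Dherin (2021). Implicit gradient regularization. ICLR.
- Bernstein, Wang, Azizzadenesheli and Anandkumar (2018). signSGD: Compressed optimisation for non-convex problems. ICML.
- Charles and Konečný (2021). Convergence and accuracy trade-offs in federated learning and meta-learning. arXiv:2103.05032.
- Charles and Rush (2022). Iterated vector fields and conservatism, with applications to federated learning. arXiv:2109.03973.
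- Chen, Chen, Sun, Wu and Hong (2020). Distributed training with heterogeneous data: Bridging median- and mean-based algorithms. NeurIPS.
- Chen et al. (2023). Symbolic discovery of optimization algorithms. NeurIPS.
- Cutkosky and Mehta (2020). Momentum improves normalized SGD. ICML.
- Davis and Drusvyatskiy (2019). Stochastic model-based minimization of weakly convex functions. SIAM J. Optim.
- Jiang and Zhang (2025). Convergence analysis of the Lion optimizer in centralized and distributed settings. arXiv:2508.12327.
- Karimireddy, Rebjock, Stich and Jaggi (2019). Error feedback fixes SignSGD and other gradient compression schemes. ICML.
- Li et al. (2020). Federated optimization in heterogeneous networks. MLSys.
- McMahan et al. (2017). Communication-efficient learning of deep networks from decentralized data. AISTATS.
- Nichol, Achiam and Schulman (2018). On first-order meta-learning algorithms. arXiv:1803.02999.
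- Sun, Wang, Li and Wang (2023). Momentum ensures convergence of SIGNSGD under weaker assumptions. ICML.
- Tang, Wang and Chang (2023). $z$-SignFedAvg: A unified stochastic sign-based compression for federated learning. arXiv:2302.02589.
- Tao, Yu, Zou and Zhang (2026). When and why Muon wins: A complexity-theoretic separation from SGD. arXiv:2611.41906.
- Yu et al. (2024). Distributed sign momentum with local steps for training Transformers. arXiv:2411.17866.

## A Proof of Lemma 4.4

For $K=1$ we have $h=\nabla f$ and $\Psi=f$, and the claim is standard. Let $K\ge2$, so that $\eta L\le(K-1)\eta L\le\theta\le1/4$. All indices below are less than $K$.

**Step 1: the local trajectory.** The map $x\mapsto y_k$ is $(1+\eta L)^k$-Lipschitz. Hence $g_k$ and $h$ are $e^\theta L$-Lipschitz, with $e^\theta<1.3$. Summing a geometric series shows that $y_k-x=-\eta\sum_{l<k}g_l$ is $(e^\theta-1)$-Lipschitz.

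From $\|g_{j+1}-g_j\|\le\eta L\|g_j\|$ we get $\|g_j\|\le(1+\eta L)^j\|g_0\|$, and then $\|g_j-g_k\|\le(e^\theta-1)\|g_0\|$. Averaging over $k$ gives the same bound for $\|g_j-h\|$. The case $j=0$ yields $\|g_0\|\le\|h\|/(2-e^\theta)$. Therefore
$$
\|g_j-h\|\le\frac{e^\theta-1}{2-e^\theta}\|h\|,\qquad\|g_j\|\le\frac{\|h\|}{2-e^\theta}\le1.5\|h\|. \tag{7}
$$
By convexity and a check at the endpoints, $e^\theta/(2-e^\theta)\le1+4\theta$ on $[0,1/4]$.

Since $\eta L\le1$, we have $f(y_{l+1})+\frac\eta2\|g_l\|^2\le f(y_l)$. Thus $\inf f\le\Psi\le f$.

**Step 2: the remainder under smoothness.** Along a segment $x+sv$, $s\in[0,1]$, the quantities $y_k,g_k,\Psi$ are Lipschitz in $s$. So (4) holds for almost every $s$, with all terms evaluated at the current point. Telescoping $g_l-g_k$ gives
$$
\dot\Psi-\langle h,v\rangle=\frac\eta K\sum_{l\le j<k}\langle\dot g_l,\,g_j-g_{j+1}\rangle. \tag{8}
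$$
The sum has $K(K^2-1)/6$ terms. By (7), each has absolute value at most
$$e^\theta L\|v\|\cdot\eta L\|g_j\|\le\eta L^2(1+4\theta)\|h\|\|v\|.$$
Consequently,
$$
|\dot\Psi-\langle h,v\rangle|\le\tfrac{\theta^2}6(1+4\theta)\|h\|\|v\|. \tag{9}
$$

**Step 3: the remainder under Assumption 4.3.** Let $H=\nabla^2f(y_0)$, and let $\bar H_j$ be the mean Hessian on the segment $[y_j,y_{j+1}]$. Each term of the sum in (8) equals $\eta\langle\nabla^2f(y_l)\dot y_l,\bar H_jg_j\rangle$.

By Step 1, replacing $\dot y_l$ by $v$ and $g_j$ by $h$ changes this inner product by at most
$$\Big(\frac{e^\theta}{2-e^\theta}-1\Big)L^2\|h\|\|v\|\le4\theta L^2\|h\|\|v\|.$$
All the points involved lie within $(K-1)\eta G\le\theta G/L$ of $y_0$. Both matrices are therefore within $M\theta L$ of $H$, and replacing them by $H$ costs at most $2M\theta L^2\|h\|\|v\|$. Finally, $\|H^2-\frac{L^2}2I\|\le\frac{L^2}2$. Together these give
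$$
\Big|\dot\Psi-\Big(1+\frac{\theta^2}{12}\Big)\langle h,v\rangle\Big|\le\frac{\theta^2}6\Big(\frac12+4\theta+2M\theta\Big)\|h\|\|v\|. \tag{10}
$$

**Step 4: integration.** Take $V=\Psi$ if the first entry in the definition of $\kappa$ is the minimum, and $V=\Psi/(1+\theta^2/12)$ otherwise. In either case $V(x_0)-\inf V\le\Delta$, and (9) or (10) gives
$$\dot V\le\langle h(x+sv),v\rangle+\kappa\|h(x+sv)\|\|v\|.$$
Now use $\|h(x+sv)-h(x)\|\le1.3Ls\|v\|$ and $\kappa\le1$, and integrate over $s$. This proves (5). □

## B Proof of Theorem 4.5

**Step 1: one round.** The hypothesis implies $\gamma_1\gamma_2\le1$. Hence $\|x_t\|_\infty\le\|x_0\|_\infty+\gamma_1t$, and $\gamma_2\|x_t\|_\infty\le\varepsilon/4$ for $t\le T$. In particular,
$$\|x_{t+1}-x_t\|\le(1+\varepsilon/4)\gamma_1\sqrt d\le\tfrac54\gamma_1\sqrt d. \tag{11}$$
Write $h_t=h(x_t)$ and $\bar u_t=\frac1n\sum_{i\in\mathcal N_t}u_t^i$. Apply (5), using $\|h_t\|\le\|h_t\|_1$ and $\kappa\sqrt d\,(1+\varepsilon/4)\le1-3\varepsilon/4$:
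$$
V(x_{t+1})-V(x_t)\le-\gamma_1\langle h_t,\bar u_t\rangle+\gamma_1\big(1-\tfrac\varepsilon2\big)\|h_t\|_1+4Ld\gamma_1^2. \tag{12}
$$

For the analysis, define $\hat h_t^i$ and $u_t^i$ also for inactive clients, using fresh samples. The set $\mathcal N_t$ is independent of these variables and of $x_t$. Therefore
$$\mathbb E\langle h_t,\bar u_t\rangle=\frac1m\sum_i\mathbb E\langle h_t,u_t^i\rangle.$$

**Step 2: momentum as an average.** Fix $i$ and $t$. Let $J$ be the number of participations of client $i$ before round $t$. Let $\ell_j$ be the age of the $j$-th most recent one, with $\ell_0=0$. Put
$$\omega_0=1-\beta_1,\qquad\omega_j=\beta_1(1-\beta_2)\beta_2^{j-1}\quad(j\ge1),\qquad W=\sum_{j\le J}\omega_j=1-\beta_1\beta_2^J>0.$$
Then $u_t^i=\operatorname{sign}\tilde m$, where $\tilde m=\sum_{j\le J}\frac{\omega_j}W\hat h^i_{t-\ell_j}$. Since $\langle\tilde m,u_t^i\rangle=\|\tilde m\|_1$,
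$$
\langle h_t,u_t^i\rangle\ge\|h_t\|_1-2\|\tilde m-h_t\|_1\ge\|h_t\|_1-2\sqrt d\,\|\tilde m-h_t\|. \tag{13}
$$
We split $\tilde m-h_t$ into staleness, bias and noise.

**Step 3: staleness.** Extend the participation sequence independently to negative rounds. Then $\ell_j$ is defined for all $j$, and $\mathbb E\ell_j=jm/n$. As $\ell_j$ increases with $j$ and $\sum_{j\ge0}\omega_j=1$,
$$\mathbb E\sum_{j\le J}\frac{\omega_j}W\ell_j\le\mathbb E\sum_{j\ge0}\omega_j\ell_j=\tau-1.$$
By (11) and the Lipschitz bound on $h$,
$$
\mathbb E\Big\|\sum_{j\le J}\frac{\omega_j}W(h_{t-\ell_j}-h_t)\Big\|\le2L\gamma_1\sqrt d\,(\tau-1). \tag{14}
$$

**Step 4: bias and noise.** Condition on the entire participation sequence, which fixes the weights. In a round $r$, write $\hat h_r^i-h_r=N_r+R_r$, where $N_r$ is the mean of the $K$ gradient noises. The $N_r$ are martingale differences with $\mathbb E\|N_r\|^2\le\sigma^2/K$.

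Let $e_k$ be the expected distance between the $k$-th stochastic local iterate and the $k$-th iterate of (2), both started at $x_r$. Then
$$e_k\le\eta L\sum_{l<k}e_l+\eta(k\zeta+\sqrt k\,\sigma).$$
The discrete Grönwall inequality gives $Le_k\le e^\theta\theta(\zeta+\sigma/\sqrt K)$ for $k<K$. Hence
$$
\mathbb E\|R_r\|\le\zeta+\max_{k<K}Le_k\le1.5\big(\zeta+\theta\sigma/\sqrt K\big). \tag{15}
$$
The same bound holds for the weighted average of the $R_r$.

The weighted average of the $N_r$ has conditional second moment at most $\frac{\sigma^2}K\max_{j\le J}\frac{\omega_j}W$. Moreover,
$$\frac{\omega_j}W=\omega_j+\frac{\omega_j}W(1-W)\le(1-\beta)+(1-W).$$
Removing the conditioning, we have $\mathbb E(1-W)=\beta_1\big(1-(1-\beta_2)\frac nm\big)^t$, whose sum over all $t\ge0$ is $\tau-1$. By Jensen's inequality,
$$
\frac1T\sum_{t<T}\mathbb E\Big\|\sum_{j\le J}\frac{\omega_j}WN_{t-\ell_j}\Big\|\le\frac\sigma{\sqrt K}\sqrt{1-\beta+\tau/T}. \tag{16}
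$$

**Step 5: summation.** Sum (12) over $t<T$ and insert (13)–(16):
$$\frac{\varepsilon\gamma_1}2\sum_{t<T}\mathbb E\|h_t\|_1\le\Delta+4Ld\tau\gamma_1^2T+3\gamma_1\sqrt d\,\mathcal E\,T.$$
Together with $\|\nabla f\|\le1.5\|h\|_1$, this is (6). □

## C Proof of Theorem 4.6

We build a loss that is constant on the line $\mathbb R\mathbf 1$, although every coordinate of $h$ is positive there. The local trajectory crosses a wave obliquely and acquires a second-order displacement along the line, as in the Stokes drift of fluid mechanics.

Fix $\delta\in(0,1)$ such that
$$
\frac{(1-\delta)c^2}{12(1+2\delta)^2}>1+\delta. \tag{17}
$$

**Step 1: normalization.** Multiplying a loss by $\alpha>0$ and dividing the local rate by $\alpha$ leaves the iterates of FedSMU unchanged. It therefore suffices to construct a $(1+2\delta)$-smooth loss, with $\rho G$ bounded in terms of $c$, for the local rate determined by
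$$s:=\eta\sqrt{K^2-1}=\frac{c\,d^{-1/4}}{1+2\delta}.$$
Indeed, the hypothesis $\theta\ge c\,d^{-1/4}$ says that the factor restoring the given local rate satisfies $\alpha\le L/(1+2\delta)$. The rescaled loss is then $L$-smooth and satisfies Assumption 4.3 with $M$ depending only on $c$.

Below, constants in $\mathcal O(\cdot)$ depend only on $c$. They do not depend on $d$, on $K$, or on the position along the line.

**Step 2: the wave.** The Fejér means of $\operatorname{sign}(\sin p)$ have mean zero, are bounded by 1, and converge to it in $L^2$. So there is a trigonometric polynomial $Q$ with $|Q''|\le1$ such that the mean $\mu$ of $(Q'')^2$ is at least $1-\delta$.

Fix $N>2\deg Q$ and $\phi_j=2\pi j/N$. For $w\in\mathbb R^N$ and $p\in\mathbb R$, define
$$
P(w,p)=\frac1{2N}\sum_{j=1}^N\Big[Q(p+\phi_j+\sqrt Nw_j)-Q(p+\phi_j-\sqrt Nw_j)\Big],\qquad q(p)=\Big(\frac{Q'(p+\phi_j)}{\sqrt N}\Big)_{j=1}^N.
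$$
The function $P$ and all its derivatives are bounded. It is 1-smooth, because its second derivative in a direction $(\dot w,\dot p)$ has absolute value at most
$$\frac1{2N}\sum_j\big[(\dot p+\sqrt N\dot w_j)^2+(\dot p-\sqrt N\dot w_j)^2\big]=\dot p^2+\|\dot w\|^2.$$
Since $P$ is odd in $w$, Taylor expansion gives
$$
\nabla_wP=q(p)+\mathcal O(\|w\|^2),\qquad\partial_pP=\langle w,q'(p)\rangle+\mathcal O(\|w\|^3). \tag{18}
$$
The average of a trigonometric polynomial of degree less than $N$ over the shifts $\phi_j$ equals its mean. Hence $\|q'\|^2=\mu$, and $\|q\|^2$ is a constant, which is at most $\mu\le1$ by Parseval's identity. Differentiating $\|q\|^2$ twice, we find for every $p$
$$
\|q\|\le1,\qquad\langle q,q'\rangle=0,\qquad\|q'\|^2=-\langle q,q''\rangle=\mu. \tag{19}
$$

**Step 3: the embedding.** Fix a unit vector $a_0\in\mathbb R^{N+2}$ with positive entries and $\|a_0\|_1\le1+\delta$, and let $B=2/\min_j(a_0)_j$. Let $E$ have $N$ orthonormal columns in $\mathbb R^{N+2}$, orthogonal to $a_0$ and to the all-ones vector. Pad $a_0$ and these columns with zeros to length $d$. Put
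$$u=\frac{\mathbf 1}{\sqrt d},\qquad\chi=\langle a_0,u\rangle\le\frac{1+\delta}{\sqrt d},\qquad a=\frac{a_0-\chi u}{\sqrt{1-\chi^2}}.$$
Then $u$, $a$ and the columns of $E$ are orthonormal. Define
$$
f_0(x)=\Lambda(\langle a,x\rangle)+P(w,p),\qquad w=E^\top x,\qquad p=\frac{\langle u-a,x\rangle}{\sqrt2},
$$
where $\Lambda(z)=\frac{B^2}\delta\sin\frac{\delta z}B$. Note that $\Lambda'(0)=B$ and $|\Lambda''|\le\delta$. So $f_0$ is bounded and $(1+\delta)$-smooth, and its first and third derivatives are $\mathcal O(1)$. Its gradient is
$$
\nabla f_0=\Lambda'\,a+\partial_pP\,\frac{u-a}{\sqrt2}+E\,\nabla_wP. \tag{20}
$$

**Step 4: the drift.** Run (2) for $f_0$ from any $x\in\mathbb R\mathbf 1$, and let $w_k,p_k$ be the coordinates of $y_k$. Initially $w_0=0$ and $\langle a,x\rangle=0$. Write $q,q',q''$ for the values at $p_0$.

For $k<K$ we have $k\eta\le s$, so $\|y_k-x\|=\mathcal O(s)$. By (18) and (20),
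$$g_k=Ba+Eq+\mathcal O(s). \tag{21}$$
Summing gives $p_k=p_0+k\eta B/\sqrt2+\mathcal O(s^2)$. By (18),
$$E^\top g_k=q+\frac{k\eta B}{\sqrt2}q'+\mathcal O(s^2),\qquad q'(p_k)=q'+\frac{k\eta B}{\sqrt2}q''+\mathcal O(s^2).$$
Summing the first of these relations,
$$w_k=-k\eta\,q-\frac{k(k-1)}2\,\frac{\eta^2B}{\sqrt2}\,q'+\mathcal O(s^3).$$
Now (18)–(20) give
$$
\langle u,g_k\rangle=\frac{\langle w_k,q'(p_k)\rangle}{\sqrt2}+\mathcal O(s^3)=\frac{B\mu\eta^2}2\Big(k^2-\frac{k(k-1)}2\Big)+\mathcal O(s^3). \tag{22}
$$
The bracket equals $k(k+1)/2$, whose mean over $k<K$ is $(K^2-1)/6$. Therefore
$$
\langle u,h(x)\rangle=\frac{B\mu s^2}{12}+\mathcal O(s^3). \tag{23}
$$

**Step 5: all coordinates are positive.** By (20), $h$ lies in the span of $u$, $a$ and the columns of $E$. Put $B'=\langle a,h\rangle/\sqrt{1-\chi^2}$. By (21), $B'=B+\mathcal O(s)$ and $E^\top h=q+\mathcal O(s)$. We have
$$h=\big(\langle u,h\rangle-\chi B'\big)u+\big(B'a_0+EE^\top h\big).$$
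The second summand vanishes outside the first $N+2$ coordinates. On each of those coordinates it is at least $2-1-\mathcal O(s)$, by the choice of $B$ and (19).

By (23), the coefficient of $u$ is at least
$$\frac B{\sqrt d}\Big[\frac{(1-\delta)c^2}{12(1+2\delta)^2}-(1+\delta)-\mathcal O(s)\Big].$$
Since $s\to0$ as $d\to\infty$, (17) makes this positive for $d\ge d_0$. So for $d\ge d_0$, all coordinates of $h$ have a common positive lower bound on the whole line. Also $\|\nabla f_0\|\ge B\ge2$ on the line.

**Step 6: coercivity and the trap.** For $0<\delta'\le\delta$, let
$$f(x)=f_0(x)+\delta'\sqrt{1+\|x\|^2},\qquad U=\{x:\operatorname{dist}(x,\mathbb R\mathbf 1)<\delta'\}.$$
The added term has gradient and Hessian of norm at most $\delta'$, and third derivative $\mathcal O(\delta')$. So $f$ is coercive and meets the requirements of Step 1.

By Grönwall's inequality, replacing $f_0$ by $f$ and moving the starting point by at most $\delta'$ changes each $g_k$ by $\mathcal O(\delta')$. Choose $\delta'$ so small that, for the loss $f$, we have $h>0$ coordinatewise and $\|\nabla f\|\ge1$ throughout $U$.

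Suppose $x_0,\dots,x_t\in U$. Every momentum is then a nonnegative combination of positive vectors. As $\beta_1<1$, every active client sends $\mathbf 1$, and
$$x_{t+1}=(1-\gamma_1\gamma_2)x_t-\gamma_1\mathbf 1\in U.$$
This proves part 1 by induction. If $\gamma_2=0$ and the global rates have infinite sum, then $\|x_t\|\to\infty$. Coercivity gives part 2. □

## D Proofs for Section 5

**Proof of Proposition 5.1.** Constants may now also depend on the fixed coefficients and, in part 1, on $M$.

For part 1, $\eta L\to0$ as $d\to\infty$. Define
$$\Psi=\sum_kb_k\Big[f(y_k)+\frac\eta2\sum_{l<k}A_{kl}\|g_l\|^2\Big].$$
Then $|\Psi-f|=\mathcal O(\eta G^2)$, so $\Psi$ is bounded below. Induction on $k$ shows that $h$ is $\mathcal O(L)$-Lipschitz and that
$$\dot y_k=v+\mathcal O(\eta L)\|v\|,\qquad g_k=h+\mathcal O(\eta L)\|h\|,\qquad y_l-y_k=\eta(\lambda_k-\lambda_l)h+\mathcal O(\eta^2L)\|h\|.$$
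On the convex hull of the $y_k$, the Hessian equals $H+\mathcal O(\eta L^2)$. Differentiating as in (4),
$$\dot\Psi-\langle h,v\rangle=\eta\sum_{l<k}b_kA_{kl}\langle\dot g_l,g_l-g_k\rangle=\eta^2D\langle v,H^2h\rangle+\mathcal O(\theta^3)\|h\|\|v\|.$$
Hence $V=\Psi/(1+\eta^2L^2D/2)$ satisfies (5) with $\kappa=\frac{\theta^2}{12}(1+\mathcal O(\theta))$ and with $\mathcal O(L)$ in place of $1.3L$. Appendix B now gives the rate $\mathcal O(1/\sqrt T)$.

For part 2, repeat Appendix C with $s=\eta\sqrt{6|D|}$. In Step 4, $k$ becomes $\lambda_k$ and $k(k-1)/2$ becomes $\sum_lA_{kl}\lambda_l$. Averaging (22) with the weights $b_k$ gives
$$\langle u,h\rangle=\tfrac12B\mu\eta^2D+\mathcal O(s^3).$$
For $D>0$ this is (23). For $D<0$, take $p=\langle u+a,x\rangle/\sqrt2$ instead. This reverses the leading term of $p_k-p_0$, and hence that of (22), so (23) holds again. Steps 5 and 6 are unchanged. □

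**Proof of Proposition 5.2.** Let $V(x)=\min_y\{f(y)+\frac{5L}2\|y-x\|^2\}$, so that $\inf f\le V\le f$. The minimizer $y_\infty$ is the fixed point of the $\frac15$-contraction $y\mapsto x-\frac1{5L}\nabla f(y)$, and
$$\nabla V(x)=5L(x-y_\infty)=\nabla f(y_\infty).$$
It follows that
$$\|h-\nabla V\|=5L\|y_K-y_\infty\|\le5^{-K}\|\nabla V\|,$$
and hence
$$\|h-\nabla V\|\le\frac{\|h\|}{5^K-1}\le\frac{\|h\|}{2\sqrt d}.$$
By induction, $y_k$ is $\frac54$-Lipschitz in $x$ and $\|y_k-x\|\le\|\nabla f(x)\|/(4L)$. So $h=\nabla f(y_{K-1})$ is $\frac54L$-Lipschitz, and $\|\nabla f\|\le\frac43\|h\|$. Integrating as in Appendix A gives (5) with $\kappa=1/(2\sqrt d)$. In the clean setting Appendix B uses no other properties of $h$ and $V$, so (6) follows. □
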